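\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\keywords{behaviours, autonomy, spatially invariant systems, unique continuation, Fabry gap theorem, polynomial interpolation}
\subjclass[2020]{Primary 35B60; Secondary 35E20, 42A55, 42B05, 93C20}

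\title[Local autonomy of spatially invariant systems]{Local autonomy of behaviours of spatially invariant systems and a gap theorem for multiple Fourier series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a spatially periodic solution, defined for all time, of a constant coefficient system $M(\partial_x,\partial_t)w=0$ is determined by its values in an arbitrarily small region of space. The region may be observed for a short time, for a long finite time, or during the whole past. For each case we give an algebraic condition on the restrictions of $M$ to the lines of the dual lattice. The conditions are necessary and sufficient for a class of systems that contains all equations $\partial_tw=q(\partial_x)w$ and $\partial_t^2w=q(\partial_x)w$. For an arbitrary autonomous system they are sufficient, and they hold exactly when uniqueness is valid for each component and survives all perturbations of $\partial_t$ by spatial Fourier multipliers of sublinear growth. The method also gives a gap theorem of Fabry type: a nonzero periodic distribution on $\mR^d$ cannot vanish on a nonempty open set if its spectrum has density zero in every affine subspace of positive dimension.
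\end{abstract}

\maketitle

\section{Introduction}

A polynomial matrix $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$ defines the system of partial differential equations
\begin{equation}\label{eq_system}
M\left(\frac{\partial}{\partial x_1},\cdots,\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0
\end{equation}
in $\mR^{d+1}$. Fix a basis $\mA$ of $\mR^d$, let $A$ be the matrix whose rows are the vectors of $\mA$, and let $\Lambda:=A^{-1}\mZ^d$ be the dual lattice. We write $\calD'_\mA(\mR^{d+1})$ for the space of distributions that have each vector of $\mA$ as a period in $x$. Such a distribution has a Fourier expansion
$$
w=\sum_{v\in\Lambda}w_v(t)\,e^{2\pi i v\cdot x},\qquad w_v\in\calD'(\mR).
$$
The {\em behaviour} $\fB(M)$ consists of the solutions of \eqref{eq_system} in $(\calD'_\mA(\mR^{d+1}))^n$. Its elements, the {\em trajectories}, are defined for all $t\in\mR$, with no restriction on their growth in time. The behaviour is {\em autonomous} if no nonzero trajectory vanishes for $t<0$. Sasane \cite[Theorem~1.3]{Sas} proved the following test.

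\begin{proposition}\label{prop_sasane}
$\fB(M)$ is autonomous if and only if for each $v\in\Lambda$ there is a $\lambda\in\mC$ with $\rank M(2\pi iv,\lambda)=n$.
\end{proposition}

In \cite[Remark~1.4]{Sas} this is interpreted as a periodic form of Holmgren's uniqueness theorem, and \cite{Sas2} gives an analogue for spatially tempered solutions of one equation. Both results require the past to be known at every point of space. In this article we ask when it is enough to know the past in an arbitrarily small region.

The obvious obstruction is a wave $e^{2\pi iv\cdot x}u(h\cdot x,t)$, with $v,h\in\Lambda$, whose front has not yet reached the region. The frequencies of such a wave lie on one line of $\Lambda$. We shall see that it suffices to exclude real speeds of propagation on each of these lines separately. No uniformity in the direction of the line is needed, and so no Diophantine approximation condition appears.

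\subsection{Local autonomy}

\begin{definition}
Let $\calX$ be a set of scalar or vector distributions on $\mR^{d+1}$. For a nonempty open set $\omega\subset\mR^d$ and $0<T\leq\infty$, we say that $(\omega,T)$ {\em determines} $\calX$ if no nonzero element of $\calX$ vanishes on $\omega\times(-T,0)$. We distinguish three forms of {\em local autonomy} of $\calX$:
\begin{itemize}
\item[(U1)] $(\omega,T)$ determines $\calX$ for every $\omega$ and every $T>0$;
\item[(U2)] for every $\omega$ there is a finite $T$ such that $(\omega,T)$ determines $\calX$;
\item[(U3)] $(\omega,\infty)$ determines $\calX$ for every $\omega$.
\end{itemize}
\end{definition}

For a behaviour, (U1) says that no nonzero trajectory vanishes on a nonempty open subset of $\mR^{d+1}$, and (U1) $\Rightarrow$ (U2) $\Rightarrow$ (U3) $\Rightarrow$ autonomy.

\subsection{Speeds along lattice lines}

For a polynomial $g$, let $g^\circ$ be its homogeneous part of highest total degree, with $0^\circ:=0$.

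\begin{definition}
For $v\in\Lambda$ and $h\in\Lambda\setminus\{0\}$, let $G_{v,h}\in\mC[\sigma,\tau]$ be the greatest common divisor of the $n\times n$ minors of $M(2\pi iv+\sigma h,\tau)$. It is $0$ if there is no nonzero such minor. The sets of {\em speeds} are
$$
S(v,h):=\{c\in\mR:G_{v,h}^\circ(1,c)=0\},\qquad S(h):=\bigcup_{v\in\Lambda}S(v,h).
$$
We consider three conditions on $M$ and $\Lambda$:
\begin{itemize}
\item[(S1)] $S(h)$ is empty for every $h\in\Lambda\setminus\{0\}$;
\item[(S2)] $0$ is not in the closure of $S(h)$ for any $h\in\Lambda\setminus\{0\}$;
\item[(S3)] $0$ is not in $S(h)$ for any $h\in\Lambda\setminus\{0\}$.
\end{itemize}
\end{definition}

For fixed $h$, the set $S(v,h)$ depends only on the line $v+\mR h$, and it is finite unless $G_{v,h}=0$.

Local autonomy can be destroyed by terms of lower order (Example~\ref{ex_bbm}). Our first result characterizes, for every $M$, the version of it that is insensitive to such terms. Call $b:\Lambda\to\mC$ {\em sublinear} if $b(v)=o(|v|)$ as $|v|\to\infty$. If $B$ is the spatial convolution operator with symbol $b$, then replacing $\partial/\partial t$ by $\partial/\partial t-B$ in \eqref{eq_system} gives the spatially invariant system
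\begin{equation}\label{eq_perturbed}
M\left(2\pi iv,\frac{d}{dt}-b(v)\right)w_v=0\qquad(v\in\Lambda).
\end{equation}
Let $\fC(M,b)$ be the set of all scalar components of all solutions of \eqref{eq_perturbed} in $(\calD'_\mA(\mR^{d+1}))^n$.

\begin{theorem}\label{thm_general}
Let $\mA$ be a basis of $\mR^d$, let $M\in(\mC[\xi_1,\dots,\xi_d,\tau])^{m\times n}$, and let $j\in\{1,2,3\}$. The following are equivalent:
\begin{enumerate}
\item $\fC(M,b)$ has property {\rm(U$j$)} for every sublinear $b$.
\item $\fB(M)$ is autonomous and {\rm(S$j$)} holds.
\end{enumerate}
In particular, an autonomous behaviour that satisfies {\rm(S$j$)} has property {\rm(U$j$)}.
\end{theorem}

For a large class of systems the conditions characterize local autonomy of the behaviour itself.

\begin{theorem}\label{thm_class}
Let $\mA$, $M$ and $j$ be as above. Suppose that there are $q_1,\dots,q_l\in\mC[\xi_1,\dots,\xi_d]$ such that $M$ has rank $n$ at every point of $\mC^{d+1}$ outside the hypersurfaces $\tau^2=q_1(\xi),\dots,\tau^2=q_l(\xi)$. Then the following are equivalent:
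\begin{enumerate}
\item $\fB(M)$ has property {\rm(U$j$)}.
\item {\rm(S$j$)} holds.
\end{enumerate}
\end{theorem}

The hypothesis holds for $\tau-q(\xi)$ and $\tau^2-q(\xi)$, where $q$ is any complex polynomial. It also holds for triangular matrices with such diagonal entries and for the Maxwell, Dirac and Lam\'e systems, and it is preserved when equations are added. For instance, the equation $\partial_tw=q(\partial_x)w$ has a nonzero trajectory vanishing on a nonempty open set if and only if
\begin{equation}\label{eq_affine}
q(2\pi iv+\sigma h)=q(2\pi iv)+c\sigma\qquad\text{for all }\sigma\in\mC,
\end{equation}
for some $v\in\Lambda$, $h\in\Lambda\setminus\{0\}$ and $c\in\mR$.

Two kinds of earlier results give local autonomy in special cases. Holmgren's theorem \cite[Theorem~8.6.8]{Hor} spreads the zeros of a solution in space, but stops at real characteristic planes, whether rational or not. The second kind are observability inequalities on tori. For the Schr\"odinger and plate equations these are due to Haraux \cite{Har}, Jaffard \cite{Jaf} and Komornik \cite{Kom}, who used Kahane's theory of lacunary series \cite{Kah}. Later work treats potentials \cite{AM}, Hamiltonians with definite Hessian \cite{AFM}, and rough observation sets \cite{BZ}. Induction over lattice subspaces, which we also use, is a standard device there. Those results are quantitative, and several allow variable coefficients. Ours concern only uniqueness for spatially invariant systems, but they assume neither well-posedness nor any separation of the frequencies. Example~\ref{ex_pell} has property (U1) although Holmgren's theorem does not apply and the observability inequality is false.

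\subsection{A gap theorem}

The main step in the proofs is an estimate for Fourier series that does not involve differential equations. It has the following consequence.

\begin{theorem}\label{thm_gap}
Let $\Sigma\subset\Lambda$, and suppose that for every affine subspace $L\subset\mR^d$ with $1\leq\dim L\leq d$,
$$
\#\{v\in\Sigma\cap L:|v|\leq N\}=o(N^{\dim L})\qquad(N\to\infty).
$$
If a distribution $f=\sum_{v\in\Sigma}f_ve^{2\pi iv\cdot x}$ vanishes on a nonempty open subset of $\mR^d$, then $f=0$.
\end{theorem}

For $d=1$ this is a classical theorem of Fabry--P\'olya type; see \cite{Lev}. The versions in several variables that we know of concern much sparser sets: those with $o(N)$ frequencies in a ball of radius $N$ \cite{Kaw}, or finite unions of sets whose gaps tend to infinity \cite{Kah}. Theorem~\ref{thm_gap} allows $o(N^d)$ frequencies, and $\Sigma$ may contain arbitrarily large balls of $\Lambda$. The functions $e^{2\pi iv\cdot x}u(h\cdot x)$ show that density zero in $\mR^d$ alone is not enough when $d\geq2$. Sublattices of large index show that small positive densities are not enough either.

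The substitution $x=A^\top x'$ replaces $\Lambda$ by $\mZ^d$ and $M(\xi,\tau)$ by $M(A^{-1}\xi,\tau)$, and it preserves all the properties above. From now on we take $\Lambda=\mZ^d$. We write $|k|$ for the maximum norm, and $Q_R:=\{k\in\mZ^d:|k|\leq R\}$.

\section{Proof of Theorem~\ref{thm_gap}}

We first describe the idea. To show that $f_0=0$, we apply to $f$ a differential operator whose symbol $P$ equals $1$ at the origin and vanishes at the other frequencies of $f$ in $Q_N$. We then integrate against a cut-off supported where $f$ vanishes, which damps the frequencies outside $Q_N$ exponentially in $N$. This succeeds if the degree of $P$ and the logarithm of its size are small multiples of $N$. The degree will be controlled by counting lattice points on algebraic varieties, and the size by the fact that a nonzero integer determinant has modulus at least $1$.

In this section $N$ is a positive integer, and $C$ denotes constants that depend only on $d$. For $P=\sum p_\alpha z^\alpha$ put $\|P\|_N:=\sum|p_\alpha|N^{\alpha_1+\dots+\alpha_d}$. This norm is submultiplicative. We say that $P$ has {\em cost} at most $\eta$ if
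$$
\deg P\leq\eta N\quad\text{and}\quad\|P\|_N\leq e^{\eta N}.
$$

\begin{definition}
A set $E\subset Q_N\setminus\{0\}$ is called
\begin{itemize}
\item {\em $\eta$-removable} if some $P$ of cost at most $\eta$ has $P(0)=1$ and vanishes on $E$;
\item {\em $\delta$-thin} if $\#(E\cap L)\leq\delta N^{\dim L}$ for every nonzero linear subspace $L\subset\mR^d$;
\item {\em $\delta$-sparse} if every affine line contains at most $\delta N$ points of $E$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop_remove}
There are $C>0$ and $\gamma\in(0,1]$, depending only on $d$, such that every $\delta$-thin subset of $Q_N\setminus\{0\}$ is $C\delta^\gamma$-removable.
\end{proposition}

We shall use the following elementary facts.
\begin{itemize}
\item[(F1)] The union of an $\eta$-removable set and an $\eta'$-removable set is $(\eta+\eta')$-removable.
\item[(F2)] Every subset of $Q_N\setminus\{0\}$ is $C$-removable, by means of $\prod_{j=1}^d\prod_{l=1}^N(1-z_j^2/l^2)$. Also, a nonempty $\delta$-thin or $\delta$-sparse set exists only if $N\geq1/\delta$. So in proving bounds of the form $C\delta^\gamma$ we may assume that $\delta$ is small and that $N\geq1/\delta$.
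\item[(F3)] A $\delta$-sparse set is $3^d\delta$-thin. Indeed, the points of a subspace of dimension $\nu$ are determined by $\nu$ of their coordinates, and fixing $\nu-1$ of these leaves a line.
\item[(F4)] Suppose that for each $a\in E$ there is a $P_a$ of cost at most $\eta$ that equals $1$ at $a$ and vanishes on $E\setminus\{a\}$. Then $E$ is $(\eta+CN^{-1/2})$-removable, by means of $1-\sum_{a\in E}\frac{a\cdot z}{a\cdot a}P_a(z)$.
\item[(F5)] If $0<\varepsilon\leq1$ and $0\leq j\leq\varepsilon N$, then $\binom{N+j}{j}\leq(\varepsilon/2)^{-j}(1-\varepsilon/2)^{-N-1}\leq e^{C\sqrt\varepsilon N}$.
\end{itemize}
Fact (F4) is a polynomial form of Haraux's method of adjoining one frequency \cite{Har}.

\begin{lemma}\label{lem_subspace}
There is a $C_0=C_0(d)\geq1$ with the following property. If $1\leq R\leq N$ and a linear subspace $L$ of dimension $\nu$ is not spanned by $L\cap Q_R$, then $\#(L\cap Q_N)\leq C_0N^\nu/R$.
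\end{lemma}

\begin{proof}
Cover $L\cap[-N,N]^d$ by $C(N/R)^\nu$ translates of $[0,R]^d$. The lattice points of $L$ in one translate differ by elements of $L\cap Q_R$. They therefore lie in an affine subspace of dimension at most $\nu-1$, and there are at most $(R+1)^{\nu-1}$ of them.
\end{proof}

We say that $Z\subset\mC^d$ is {\em defined in degree} $D\geq1$ if it is the common zero set of some polynomials of degree at most $D$. The next lemma is a known type of lower bound for Hilbert functions; see Chardin and Philippon \cite{CP} and Sombra \cite{Som}. We include a proof of the form that we need.

\begin{lemma}\label{lem_hilbert}
Let $Z$ be defined in degree $D$, and let $V$ be a union of irreducible components of $Z$, all of dimension $\nu\geq0$. For each integer $D'\geq0$, the restrictions to $V$ of the polynomials of degree at most $dD+D'$ form a space of dimension at least $\binom{D'+\nu}{\nu}\deg V$.
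\end{lemma}

\begin{proof}
Let first $\nu=0$. Choose generic linear combinations $P_1,\dots,P_d$ of the defining polynomials, so that the points of $V$ are isolated common zeros of them. Write
$$
P_i(y)-P_i(z)=\sum_{j=1}^d\Phi_{ij}(z,y)(y_j-z_j),\qquad\deg\Phi_{ij}\leq D-1.
$$
For $a\in V$ define a polynomial of degree at most $dD$ by the Grothendieck residue
$$
F_a(z):=\operatorname{Res}_{y=a}\frac{\det\Phi(z,y)\,dy_1\wedge\dots\wedge dy_d}{P_1(y)\cdots P_d(y)}.
$$
We use two properties of the residue \cite[Chapter~5, \S1]{GH}. It vanishes if the numerator lies in the local ideal generated by the $P_i$. By the transformation law, it equals $1$ if $P(y)=\Psi(y)(y-a)$ for a holomorphic matrix $\Psi$ and the numerator is $\det\Psi$. Thus $F_a(a)=1$. For $a'\in V\setminus\{a\}$, Cramer's rule shows that each $(y_j-a'_j)\det\Phi(a',y)$ lies in the ideal, and some $y_j-a_j'$ is invertible near $a$. Hence $F_a(a')=0$, which settles this case.

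For $\nu\geq1$, take a generic affine map $\ell:\mC^d\to\mC^\nu$. Then $\ell^{-1}(0)$ meets $V$ transversally in $\deg V$ points $a_i$, all smooth on $Z$. These are isolated points of $Z\cap\ell^{-1}(0)$, so there are $F_i$ of degree at most $dD$ with $F_i(a_j)=\delta_{ij}$. Let $a_j(y)$ be the local inverse of $\ell|_V$ with $a_j(0)=a_j$. The matrix $[F_i(a_j(y))]$ is invertible for small $y$. Therefore a sum $\sum_iF_i\cdot(g_i\circ\ell)$, with polynomials $g_i$ of degree at most $D'$, vanishes on $V$ only if all $g_i$ are zero.
\end{proof}

\begin{lemma}\label{lem_count}
Let $E\subset Q_N\setminus\{0\}$ be $\delta$-sparse, and let $W$ be an irreducible component, of dimension $\nu\geq1$, of a set $Z$ defined in degree $D$. Then for $1\leq R\leq N$,
$$
\#(E\cap W)\leq C\left(R\delta+\frac{R^dD}{N}+\frac1R\right)N^\nu\deg W.
$$
\end{lemma}

\begin{proof}
Slicing by coordinate hyperplanes and using B\'ezout's inequality gives the standard bound
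\begin{equation}\label{eq_trivial}
\#(Y\cap Q_N)\leq(2N+1)^{\dim Y}\deg Y
\end{equation}
for algebraic sets $Y$ of pure dimension.

Suppose first that $W+h=W$ for some $h\in Q_R\setminus\{0\}$. A line of direction $h$ through a point of $E\cap W$ contains at least $N/R$ points of $W\cap Q_{2N}$. By \eqref{eq_trivial} there are at most $CRN^{\nu-1}\deg W$ such lines. Each contains at most $\delta N$ points of $E$, and the claim follows.

Suppose now that there is no such $h$, and fix $h\in Q_R\setminus\{0\}$. If $W+jh\subset Z$ for all integers $j\geq0$, then the irreducible set $\overline{W+\mC h}$ lies in $Z$ and so equals $W$, which we have excluded. Let $j\geq1$ be least with $W+jh\not\subset Z$, and let $P$ be a defining polynomial of $Z$ that does not vanish identically on $W+jh$. Then $P(\cdot+jh)$ is not identically zero on $W$. However, it vanishes at every $a$ with $a+h\in W$, because $W+(j-1)h\subset Z$. By B\'ezout's inequality and \eqref{eq_trivial}, at most $CDN^{\nu-1}\deg W$ points $a\in E\cap W$ satisfy $a+h\in W$. Discard these points for all $h\in Q_R\setminus\{0\}$. This accounts for the second term.

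The remaining points of $E\cap W$ are more than $R$ apart. The Euclidean balls of radius $R/2$ about them in $\mC^d$ are disjoint, and lie in $\Delta^d$, where $\Delta:=\{\zeta\in\mC:|\operatorname{Re}\zeta|<2N,\ |\operatorname{Im}\zeta|<R\}$. We apply two classical facts \cite[\S\S13--15]{Chi}. By Lelong's inequality, the $2\nu$-dimensional volume of $W$ in each ball is at least $\pi^\nu(R/2)^{2\nu}/\nu!$. By Wirtinger's theorem, the volume of $W\cap\Delta^d$ is the sum of the volumes, counted with multiplicity, of its projections to the coordinate subspaces of dimension $\nu$. It is therefore at most $\binom d\nu(8NR)^\nu\deg W$. So at most $C(N/R)^\nu\deg W$ points remain.
\end{proof}

The next proof uses ideas from the determinant method \cite{BP} and the polynomial method over varieties \cite{Wal}.

\begin{lemma}\label{lem_quarter}
There is a $\kappa=\kappa(d)>0$ such that every $\delta$-sparse set $E\subset Q_N\setminus\{0\}$ has a $C\delta^\kappa$-removable subset with at least $\#E/4$ elements.
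\end{lemma}

\begin{proof}
Let $\delta$ be small and $N\geq1/\delta$. Put $\varepsilon_0:=\delta$ and $\varepsilon_{j+1}:=\varepsilon_j^{1/(d+1)^2}$, and let $D_j:=\lceil\varepsilon_jN\rceil$ for $0\leq j\leq d$. Then $D_j\leq2\varepsilon_jN$ and $D_{j+1}\geq2dD_j$. Let $Z_j$ be the common zero set of all polynomials of degree at most $D_j$ that vanish on $E$. Thus $Z_0\supset\dots\supset Z_d\supset E$.

We claim that at least half of the points of $E$ are isolated in $Z_d$. For $0\leq j<d$ and $1\leq\nu\leq d$, let $V_{j,\nu}$ be the union of the irreducible components of dimension $\nu$ common to $Z_j$ and $Z_{j+1}$. If $a\in E$ is not isolated in $Z_d$, the local dimensions of $Z_0,\dots,Z_d$ at $a$ form a nonincreasing sequence in $\{1,\dots,d\}$. Two consecutive ones agree, so $a$ lies in some $V_{j,\nu}$.

A polynomial of degree at most $D_{j+1}$ that vanishes on $E$ vanishes on $V_{j,\nu}$. Lemma~\ref{lem_hilbert}, applied to $Z_j$, therefore gives
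$$
(\varepsilon_{j+1}N)^\nu\deg V_{j,\nu}\leq C\,\#E.
$$
Lemma~\ref{lem_count}, applied to $Z_j$ with $R=\varepsilon_j^{-1/(d+1)}=\varepsilon_{j+1}^{-(d+1)}$, now yields
$$
\#(E\cap V_{j,\nu})\leq C\varepsilon_{j+1}^{d+1}N^\nu\deg V_{j,\nu}\leq C\varepsilon_{j+1}\,\#E.
$$
Summing over $j$ and $\nu$ proves the claim, since $\delta$ is small.

Let $E'$ be the set of points of $E$ that are isolated in $Z_d$. The polynomials $\binom z\alpha:=\prod_i\binom{z_i}{\alpha_i}$ with $\alpha_1+\dots+\alpha_d\leq dD_d$ form a basis of the polynomials of degree at most $dD_d$. By Lemma~\ref{lem_hilbert} with $\nu=0$, the integer vectors $X_a:=\big(\binom a\alpha\big)_\alpha$, $a\in E'$, are linearly independent. Their Euclidean lengths are at most
$$
\Xi:=\Big(\sum_\alpha\big\|\tbinom z\alpha\big\|_N^2\Big)^{1/2}.
$$
As $\|\binom z\alpha\|_N\leq\prod_i\binom{N+\alpha_i}{\alpha_i}$, (F5) gives $1<\Xi\leq e^{C\sqrt{\varepsilon_d}N}$.

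For $I\subset E'$, let $\mathsf V(I)$ be the square root of the Gram determinant of $(X_a)_{a\in I}$, with $\mathsf V(\emptyset):=1$. By integrality and Hadamard's inequality, $1\leq\mathsf V(I)\leq\Xi^{\#I}$. Choose $I$ to maximize $\mathsf V(I)\Xi^{\#I}$. Comparison with $E'$ gives $\Xi^{2\#I}\geq\Xi^{\#E'}$, so $\#I\geq\#E/4$. Comparison with $I\setminus\{a\}$ shows that, for each $a\in I$, the distance from $X_a$ to the span of the other vectors indexed by $I$ is at least $1/\Xi$.

Hence there is a vector $(c_\alpha)$ of length at most $\Xi$ such that $P_a:=\sum c_\alpha\binom z\alpha$ equals $1$ at $a$ and vanishes on $I\setminus\{a\}$. By the Cauchy--Schwarz inequality $\|P_a\|_N\leq\Xi^2$, so $P_a$ has cost at most $C\sqrt{\varepsilon_d}$. Now apply (F4) to $I$.
\end{proof}

Applying this lemma repeatedly would lose a factor $\log N$, because the number of points on a line need not decrease. Step~3 below avoids this loss.

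\begin{proof}[Proof of Proposition~\ref{prop_remove}]
We use induction on $d$. If $d=1$, let $J:=\#E\leq\delta N$ and $P(z):=\prod_{a\in E}(1-z/a)$. Then $\|P\|_N\leq\binom{N+J}{J}^2$, and (F5) gives the result with $\gamma=1/2$. Now let $d\geq2$, and suppose that the proposition holds in all lower dimensions with an exponent $\gamma'\in(0,1]$. We make the assumptions permitted by (F2) in each step.

\medskip
\noindent{\bf Step 1.} {\em Let $\beta:=\gamma'/(d+3)$. Every $\delta$-thin set $E$ is the disjoint union of a $C\delta^\beta$-removable set and a $\delta^\beta$-sparse set.}

Put $\varepsilon:=\delta^\beta$, and call a line rich if it contains more than $\varepsilon N$ points of $E$. The points of $E$ on no rich line form an $\varepsilon$-sparse set. Since $\varepsilon N\geq2$, a rich line has a direction $h\in\mZ^d$ with $0<|h|\leq4/\varepsilon$.

Fix such an $h$, say with $h_d\neq0$. The linear map $\pi(z):=(h_dz_j-h_jz_d)_{j<d}$ has kernel $\mR h$ and sends $Q_N$ into the cube $Q_{N'}$ of $\mZ^{d-1}$, where $N':=2|h|N$. Let $E_h$ be the set of images of the rich lines of direction $h$. As $\delta\leq\varepsilon$, no rich line passes through the origin, so $0\notin E_h$. For a nonzero subspace $L'\subset\mR^{d-1}$ we have
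$$
\varepsilon N\,\#(E_h\cap L')\leq\#(E\cap\pi^{-1}L')\leq\delta N^{1+\dim L'}.
$$
Thus $E_h$ is a $(\delta/\varepsilon)$-thin subset of $Q_{N'}\setminus\{0\}$. Let $P$ be the polynomial that the induction hypothesis provides for it. Then $P\circ\pi$ equals $1$ at the origin and vanishes on all rich lines of direction $h$. Since $\|P\circ\pi\|_N\leq\|P\|_{N'}$, its cost is at most $C\varepsilon^{-1}(\delta/\varepsilon)^{\gamma'}$. There are at most $C\varepsilon^{-d}$ directions, so the product of these polynomials has cost at most $C\varepsilon^{-d-2}\delta^{\gamma'}=C\varepsilon$.

\medskip
\noindent{\bf Step 2.} {\em There is a $\beta'=\beta'(d)>0$ such that every $\delta$-thin set has a $C\delta^{\beta'}$-removable subset containing at least a quarter of its points.}

This follows from Step~1, Lemma~\ref{lem_quarter} and (F1).

\medskip
\noindent{\bf Step 3.} {\em There is a $\beta''=\beta''(d)>0$ such that every $\delta$-sparse set $E$ is $C\delta^{\beta''}$-removable.}

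Put $\mu:=1/(2d^3)$ and $R:=C_0N^{d\mu}$. Since $N$ is large, $R\leq N$. Let $\calH$ be the set of linear hyperplanes spanned by vectors in $Q_R$. It has at most $(2R+1)^{d(d-1)}\leq CN^{1/2}$ elements. Each is the kernel of a linear form $\ell$ with integer coefficients of modulus at most $CR^{d-1}\leq CN$. Let $E^*$ be the set of points of $E$ that lie on a member of $\calH$.

Consider a nonempty set $F\subset E\setminus E^*$, and write $\#F=\theta N^d$. By (F3), $N^{-d}\leq\theta\leq3^d\delta\leq1$. We claim that $F$ is $\theta^\mu$-thin. The required bound is clear for $L=\mR^d$. A proper subspace spanned by vectors in $Q_R$ lies in a member of $\calH$, and so misses $F$. Any other proper subspace $L$ satisfies, by Lemma~\ref{lem_subspace},
$$
\#(L\cap Q_N)\leq N^{\dim L-d\mu}\leq\theta^\mu N^{\dim L}.
$$
We can therefore apply Step~2 to $E\setminus E^*$, then to what is left, and so on until nothing remains. By (F1) the total cost is at most
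$$
C\sum_{j\geq0}\big(3^d\delta\,(3/4)^j\big)^{\mu\beta'}\leq C\delta^{\mu\beta'}.
$$

It remains to remove $E^*$. For $a\in E^*$, let $L(a)$ be the intersection of the members of $\calH$ that contain $a$. For $1\leq\nu\leq d-1$ put $E^*_\nu:=\{a\in E^*:\dim L(a)=\nu\}$. Fix $a\in E^*_\nu$, and let $\Pi_a$ be the product of $\ell(z)/\ell(a)$ over the members of $\calH$ not containing $a$. Since $|\ell(a)|\geq1$, its cost is at most $CN^{-1/2}\log(2N)\leq C\delta^{1/3}$. If $a'\in E^*_\nu$ and $\Pi_a(a')\neq0$, then every member of $\calH$ containing $a'$ contains $a$. Hence $L(a')\supset L(a)$, and these spaces are equal because their dimensions agree. So $\Pi_a$ vanishes on $E^*_\nu\setminus L(a)$.

Choose a coordinate projection $\varpi:\mR^d\to\mR^\nu$ that is injective on $L(a)$. The points $\varpi(a'-a)$, for $a'\in E\cap L(a)$ and $a'\neq a$, form a $\delta$-sparse subset of $Q_{2N}\setminus\{0\}$ in $\mZ^\nu$. By (F3) and the induction hypothesis, this set is $C\delta^{\gamma'}$-removable by some polynomial $P$. The polynomial $\Pi_a(z)P(\varpi(z-a))$ equals $1$ at $a$ and vanishes on $E^*_\nu\setminus\{a\}$. As $\|P(\varpi(\cdot-a))\|_N\leq\|P\|_{2N}$, its cost is at most $C(\delta^{1/3}+\delta^{\gamma'})$. Applying (F4) to each $E_\nu^*$, and then (F1), completes Step~3.

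\medskip
Steps~1 and~3, together with (F1), prove the proposition.
\end{proof}

We now introduce the usual cut-offs of Ehrenpreis; compare \cite[\S\S1.3--1.4]{Hor}. For $\rho>0$ and an integer $J\geq1$, let $\chi_{J,\rho}$ be the $J$-fold convolution power of the uniform probability density on $[-\rho/J,\rho/J]$. It is supported in $[-\rho,\rho]$. Its variance is $\rho^2/(3J)$, so it tends weakly to the Dirac measure as $J\to\infty$. For $l\leq J$ its $l$th derivative is a measure of total variation at most $(J/\rho)^l$. In particular,
\begin{equation}\label{eq_cutoff}
\left|\int\chi_{J,\rho}(x)e^{-2\pi ixy}dx\right|\leq\min\left\{1,\left(\frac{J}{2\pi\rho|y|}\right)^J\right\}\qquad(y\in\mR).
\end{equation}

\begin{lemma}\label{lem_gap}
For $0<\rho\leq1$ there is a $\delta=\delta(d,\rho)\in(0,1)$ with the following property. Let $f=\sum_{k\in\mZ^d}f_ke^{2\pi ik\cdot x}$ be smooth and vanish near $[-\rho,\rho]^d$. If $N\geq1/\rho$ and $E\subset Q_N\setminus\{0\}$ is $\delta$-thin, then
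$$
|f_0|\leq e^N\sum_{k\in Q_N\setminus(E\cup\{0\})}|f_k|+\sum_{|k|>N}|f_k|.
$$
\end{lemma}

\begin{proof}
By Proposition~\ref{prop_remove} we can choose $\delta$ so that every $\delta$-thin set is $\rho$-removable. Let $P$ be the corresponding polynomial for $E$. Let $\psi(x):=\prod_i\chi_{J,\rho}(x_i)$, where $J:=\lceil\rho N\rceil\leq2\rho N$. The convolution of $\psi$ with $P(\partial_x/2\pi i)f$ vanishes at the origin, that is,
$$
\sum_kP(k)\widehat\psi(k)f_k=0.
$$
The factor $P(k)\widehat\psi(k)$ equals $1$ at $k=0$, vanishes on $E$, and has modulus at most $e^N$ on $Q_N$. For $|k|>N$ we have $|P(k)|\leq(e|k|/N)^{\rho N}$, while \eqref{eq_cutoff} gives $|\widehat\psi(k)|\leq(N/(\pi|k|))^{\rho N}$. So the factor has modulus at most $1$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gap}]
After regularizing and translating, we may assume that $f$ is smooth and vanishes near $[-\rho,\rho]^d$ for some $\rho\in(0,1]$. The hypothesis is invariant under lattice translations of $\Sigma$, so it is enough to show that $f_0=0$.

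Take $\delta$ from Lemma~\ref{lem_gap}. By Lemma~\ref{lem_subspace}, for large $N$ it suffices to test $\delta$-thinness on the subspaces spanned by vectors in $Q_{C_0/\delta}$. There are finitely many of these, so $E:=(\Sigma\cap Q_N)\setminus\{0\}$ is $\delta$-thin for all large $N$. Lemma~\ref{lem_gap} gives $|f_0|\leq\sum_{|k|>N}|f_k|$, which tends to $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm_general}}

A trajectory may contain every spatial frequency, so Theorem~\ref{thm_gap} does not apply to it directly. The idea is to average in time first. Averaging makes a mode exponentially small if it oscillates fast, or if it grows fast in one of the two time directions. We show that the other modes form a thin set unless a lattice line carries a small real speed.

Let $r\geq1$ be an integer bounding the total degrees of the $n\times n$ minors of $M$. If $u\in\fC(M,b)$, then Cramer's rule gives
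\begin{equation}\label{eq_minor}
p\left(2\pi ik,\frac{d}{dt}-b(k)\right)u_k=0\qquad(k\in\mZ^d)
\end{equation}
for each such minor $p$.

\begin{proposition}\label{prop_mode}
For $0<\rho\leq1$ there is an integer $H=H(d,r,\rho)$ with the following property. Let $T>0$ and $v\in\mZ^d$ satisfy
\begin{equation}\label{eq_noslow}
S(v,h)\cap\left[-\frac{8rH}{T},\frac{8rH}{T}\right]=\emptyset\qquad\text{for all }h\in Q_H\setminus\{0\}.
\end{equation}
If $b$ is sublinear and $u\in\fC(M,b)$ vanishes near $[-\rho,\rho]^d\times[-T,T]$, then $u_v$ vanishes near $t=0$.
\end{proposition}

\begin{proof}
Multiplication by $e^{-2\pi iv\cdot x}$ replaces $M(\xi,\tau)$ by $M(\xi+2\pi iv,\tau)$ and $b$ by $b(\cdot+v)$. This does not change $r$, so we may take $v=0$. Convolution with a test function supported close to the origin preserves the hypotheses. It therefore suffices to prove that $u_0(0)=0$ when $u$ is smooth.

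Take $\delta$ from Lemma~\ref{lem_gap}, and put $K:=8r/T$. For $0<\varepsilon\leq K$, let $E_{N,\varepsilon}$ be the set of $k\in Q_N\setminus\{0\}$ for which there is a $\lambda\in\mC$ with
\begin{equation}\label{eq_slow}
\rank M(2\pi ik,\lambda)<n,\qquad|\operatorname{Re}\lambda|\leq2\varepsilon N,\qquad|\operatorname{Im}\lambda|\leq2KN.
\end{equation}

\medskip
\noindent{\bf Step 1.} {\em If $H$ is large enough in terms of $d,r,\rho$, then there is an $\varepsilon$ such that $E_{N,\varepsilon}$ is $\delta$-thin for all large $N$.}

By Lemma~\ref{lem_subspace}, we need only consider the finitely many nonzero subspaces $L$ spanned by vectors in $Q_{C_0/\delta}$. Fix one, of dimension $\nu$. Choose a basis of the lattice $L\cap\mZ^d$, and let $\vol$ be Lebesgue measure in the corresponding coordinates.

Let $g(\zeta,\tau)$ be the greatest common divisor of the restrictions of the minors to $(L\otimes\mC)\times\mC$. We take $H\geq C_0/\delta$. Then $g\neq0$, since otherwise $S(0,h)=\mR$ for some $h\in Q_H\setminus\{0\}$. Consider the compact set
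$$
\Theta:=\{y\in L:\ |y|\leq1,\ \ g^\circ(y,c)=0\text{ for some }c\in[-K,K]\}.
$$

We first bound its volume. Suppose that $h\neq0$ is a lattice point of $H\Theta$ and that the polynomial $g^\circ(h,\cdot)$ is not zero. Then $g^\circ(\sigma h,\tau)$ is the highest homogeneous part of $g(\sigma h,\tau)$, and the latter divides $G_{0,h}$. By homogeneity, $g^\circ(h,Hc)=0$ for some $c\in[-K,K]$. Thus $Hc\in S(0,h)$, contrary to \eqref{eq_noslow}. So the nonzero lattice points of $H\Theta$ are zeros of a fixed nonzero polynomial on $L$ of degree at most $r$. It follows that $H\Theta$ contains $O(H^{\nu-1})$ lattice points.

For fixed $L$ and $r$, the sets $\Theta$ form a semialgebraic family, with $K$ and the coefficients of $g^\circ$ as parameters. By the Tarski--Seidenberg theorem, each line meets $\Theta$ in a number of intervals that is bounded in terms of $L$ and $r$. Replacing integration by summation in one coordinate at a time, as in \cite{Dav}, we obtain
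$$
H^\nu\vol\Theta=\#(H\Theta\cap\mZ^d)+O(H^{\nu-1})=O(H^{\nu-1}).
$$
The implied constants depend only on $L$ and $r$. We can therefore fix $H=H(d,r,\rho)$ so that $\vol\Theta<\delta/2$ for each of our subspaces.

The quotients of the restricted minors by $g$ have no common factor. By Gauss's lemma they are coprime in $\mC(\zeta)[\tau]$. So there is a nonzero polynomial $a(\zeta)$ such that $ag$ lies in the ideal of the restricted minors. Only $O(N^{\nu-1})$ points $k\in L\cap Q_N$ satisfy $a(2\pi ik)=0$. For any other $k\in E_{N,\varepsilon}\cap L$, the number $\lambda$ in \eqref{eq_slow} satisfies $g(2\pi ik,\lambda)=0$. Putting $\mu:=\lambda/(2\pi iN)$, we get
$$
g^\circ(k/N,\mu)=O(1/N),\qquad|\operatorname{Re}\mu|\leq K,\qquad|\operatorname{Im}\mu|\leq\varepsilon.
$$
Cover $\Theta$ by finitely many open boxes in $L$ of total volume less than $\delta/2$. By compactness, these boxes contain all such points $k/N$ once $\varepsilon$ is small and $N$ is large. Hence $\#(E_{N,\varepsilon}\cap L)\leq\delta N^\nu/2+O(N^{\nu-1})$, which completes Step~1.

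\medskip
Fix this $\varepsilon$, and put
$$
t_0:=2/\varepsilon,\qquad\chi:=\chi_{rN,T},\qquad m_k:=\sup_{|t|\leq T+rt_0}|u_k(t)|.
$$
The numbers $m_k$ do not depend on $N$, and $\sum m_k<\infty$ because $u$ is smooth.

\medskip
\noindent{\bf Step 2.} {\em For large $N$ and all $k\in Q_N\setminus(E_{N,\varepsilon}\cup\{0\})$,}
\begin{equation}\label{eq_small}
\left|\int u_k(t)\chi(t)\,dt\right|\leq2^re^{-2N}m_k.
\end{equation}

Let $N$ be so large that $|b|\leq\varepsilon N$ on $Q_N$. As \eqref{eq_slow} fails for $\lambda=0$, the polynomials $p(2\pi ik,\cdot)$ are not all zero. The roots of their greatest common divisor are the points at which $M(2\pi ik,\cdot)$ has rank less than $n$. Let $\lambda_1,\dots,\lambda_l$, with $l\leq r$, be these roots shifted by $b(k)$ and listed with multiplicity. By \eqref{eq_minor},
$$
\prod_{j=1}^l\left(\frac d{dt}-\lambda_j\right)u_k=0.
$$
If $l=0$, then $u_k=0$. Otherwise each $\lambda_j$ satisfies $|\operatorname{Re}\lambda_j|\geq\varepsilon N$ or $|\lambda_j|\geq KN$. Define commuting operators by
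$$
(\Gamma_j\phi)(t):=\begin{cases}
e^{\mp\lambda_jt_0}\phi(t\pm t_0)&\text{if }\pm\operatorname{Re}\lambda_j\geq\varepsilon N,\\
\lambda_j^{-N}\phi^{(N)}(t)&\text{otherwise.}
\end{cases}
$$
Applied to a polynomial times $e^{\lambda t}$, the operator $I-\Gamma_j$ does not raise the degree of the polynomial, and it lowers the degree if $\lambda=\lambda_j$. Consequently $\prod_j(I-\Gamma_j)u_k=0$.

Expanding the product expresses $u_k$ as a signed sum of fewer than $2^r$ terms, each a nonempty product of distinct $\Gamma_j$ applied to $u_k$. Integrate against $\chi$, and move all derivatives onto $\chi$; there are at most $rN$ of them. An operator of the first kind contributes a factor of modulus at most $e^{-2N}$. One of the second kind contributes at most $(KN)^{-N}(rN/T)^N=8^{-N}\leq e^{-2N}$. This proves \eqref{eq_small}.

\medskip
Finally, apply Lemma~\ref{lem_gap} to $f(x):=\int u(x,t)\chi(t)\,dt$ and $E_{N,\varepsilon}$. This gives
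$$
\left|\int u_0(t)\chi(t)\,dt\right|\leq2^re^{-N}\sum_km_k+\sum_{|k|>N}m_k.
$$
As $N\to\infty$, the left side tends to $|u_0(0)|$ and the right side tends to $0$.
\end{proof}

For the necessity of the conditions, we need to pass from a scalar factor to a vector solution.

\begin{lemma}\label{lem_vector}
Let $\fB(M)$ be autonomous and $c\in S(v,h)$. Then $G_{v,h}$ has an irreducible factor $f$ with $f^\circ(1,c)=0$. Moreover, there is a $U\in(\mC[\sigma,\tau])^n$ such that $f$ divides every entry of $M(2\pi iv+\sigma h,\tau)U$, and one entry of $U$ is a nonzero polynomial $a(\sigma)$ in $\sigma$ alone.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop_sasane}, $G_{v,h}\neq0$. Highest homogeneous parts multiply, so $f$ exists, and it has positive degree in $\tau$. Over the field $\mC(\sigma)[\tau]/(f)$ the matrix has rank less than $n$. Take a vector in its kernel with one entry equal to $1$, lift it to $(\mC(\sigma)[\tau])^n$ keeping this entry, and clear the denominators. Gauss's lemma gives the divisibility in $\mC[\sigma,\tau]$.
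\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_general}]
{\bf (1) $\Rightarrow$ (2)}: Taking $b=0$ shows that $\fB(M)$ is autonomous. Let $c\in S(v,h)$, and take $f$, $U$ and $a$ from Lemma~\ref{lem_vector}. As $|\sigma|\to\infty$, the polynomial $\mu\mapsto\sigma^{-\deg f}f(\sigma,\sigma\mu)$ tends to the nonzero polynomial $f^\circ(1,\cdot)$. By Hurwitz's theorem, there is an $s_0$ such that for integers $s$ with $|s|>s_0$ we can choose $\lambda_s$ with
$$
f(2\pi is,\lambda_s)=0,\qquad\lambda_s=2\pi ics+o(|s|).
$$
Put $b(v+sh):=2\pi ics-\lambda_s$ for $|s|>s_0$, and $b:=0$ elsewhere. Then $b$ is sublinear.

Take a nonzero smooth function $\phi(y)=\sum\phi_se^{2\pi isy}$, supported in $[\frac13,\frac23]+\mZ$, with $\phi_s=0$ for $|s|\leq s_0$. One is obtained by applying $\prod_{|s|\leq s_0}(d/dy-2\pi is)$ to a periodic bump function. Then
$$
w:=\sum_{|s|>s_0}\phi_s\,U(2\pi is,\lambda_s)\,e^{2\pi i((v+sh)\cdot x+cst)}
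$$
is a smooth solution of \eqref{eq_perturbed}. One of its components is $e^{2\pi iv\cdot x}\big(a(d/dy)\phi\big)(h\cdot x+ct)$. This is nonzero because $\phi$ is not a trigonometric polynomial, and it vanishes on the set
\begin{equation}\label{eq_window}
\{(x,t):|h\cdot x|<1/6,\ |ct|<1/6\}.
\end{equation}
So (U1) fails, and if $c=0$ then (U2) and (U3) fail as well.

The remaining case is that $j=2$ and $0$ lies in the closure of $S(h)$ but not in $S(h)$. Each $S(v,h)$ is finite, so there are distinct parallel lines $v_l+\mR h$ and speeds $c_l\in S(v_l,h)$ with $c_l\to0$. Carry out the construction on each line, taking $s_0$ so large that $|b(k)|\leq|k|/l$ on the $l$th line. This defines a single sublinear $b$. By \eqref{eq_window}, with $\omega=\{|h\cdot x|<1/6\}$, no pair $(\omega,T)$ with $T$ finite determines $\fC(M,b)$.

\bigskip
\noindent{\bf (2) $\Rightarrow$ (1)}: The set $\fC(M,b)$ is invariant under translations in $x$ and $t$, so we may assume that $\omega$ contains $[-\rho,\rho]^d$ for some $\rho\in(0,1]$. Take $H$ from Proposition~\ref{prop_mode}. Condition \eqref{eq_noslow} involves only finitely many $h$. Under (S1) it holds for all $v$ and $T$. Under (S2) it holds for one finite $T$ and all $v$. Under (S3) the sets $S(v,h)$ are finite and omit $0$, so it holds for each $v$ with some $T$ depending on $v$.

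In each case, if $u\in\fC(M,b)$ vanishes on $\omega$ during an interval of length greater than $2T$, then $u_v$ vanishes on some open interval. By Proposition~\ref{prop_sasane} and \eqref{eq_minor}, $u_v$ satisfies a nontrivial ordinary differential equation with constant coefficients. Hence $u_v=0$ for every $v$, and (U$j$) follows.
\end{proof}

\begin{example}[Uniqueness without observability]\label{ex_pell}
Let $\Lambda=\mZ^2$ and
$$
p=(1-\xi_1^2-\xi_2^2)^3\tau-i(\xi_1^2-2\xi_2^2)^4.
$$
The behaviour is autonomous. Since $h_1^2\neq2h_2^2$ for $h\in\mZ^2\setminus\{0\}$, each $G_{v,h}^\circ$ is a nonzero multiple of $\sigma^8$. By Theorem~\ref{thm_general}, no nonzero trajectory vanishes on a nonempty open set.

The planes $\sqrt2x_1\pm x_2=\text{const}$ are characteristic, so Holmgren's theorem does not carry the zeros of a solution out of a parallelogram with these sides. There is no observability inequality either. The equation generates a unitary group on $L^2(\mR^2/\mZ^2)$, with exponents
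$$
\lambda(k)=i\,\frac{(2\pi)^8(k_1^2-2k_2^2)^4}{(1+4\pi^2k\cdot k)^3}.
$$
Let $k\to\infty$ through the solutions of $k_1^2-2k_2^2=1$. For each fixed $k'$ we have $\lambda(k+k')=O(|k|^{-2})$. So the solution with initial value $e^{2\pi ik\cdot x}\phi(x)$ stays within $o(1)$ of that value in $L^2$ on bounded time intervals. If $\phi\neq0$ vanishes on an open subset $\omega$ of the torus, these solutions have constant norm and tend to $0$ in $L^2(\omega\times(-T,0))$ for every finite $T$.
\hfill$\Diamond$
\end{example}

\begin{example}[Linearized Benjamin--Bona--Mahony equation]\label{ex_bbm}
Let $\Lambda=\mZ$ and $p=(1-\xi^2)\tau+\xi$. Then $S(v,h)=\{0\}$, so even (S3) fails. Nevertheless $\fB(p)$ has property (U1), as is well known; compare \cite{RZ}. Indeed, the exponents $-2\pi ik/(1+4\pi^2k^2)$ are bounded, purely imaginary and distinct. For a smooth trajectory, $w(x,\cdot)$ is therefore real analytic and almost periodic, and it vanishes on an interval only if every mode is zero. The general case follows by regularization.

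If the lower order term $\xi$ is dropped, every stationary profile is a trajectory and (U3) fails. Thus the perturbations in Theorem~\ref{thm_general} and the hypothesis on $M$ in Theorem~\ref{thm_class} cannot simply be omitted.
\hfill$\Diamond$
\end{example}

\section{Proof of Theorem~\ref{thm_class}}

\begin{proof}[Proof of Theorem~\ref{thm_class}]
For each $v$, the rank of $M(2\pi iv,\cdot)$ is less than $n$ at only finitely many points. So $\fB(M)$ is autonomous by Proposition~\ref{prop_sasane}.

\medskip
\noindent{\bf (1) $\Rightarrow$ (2)}: For each $c\in S(v,h)$ we construct a nonzero trajectory that vanishes on the set \eqref{eq_window}. Since the spatial part of that set depends only on $h$, this proves the implication for all three values of $j$.

Take $f$, $U$ and $a$ from Lemma~\ref{lem_vector}. By the hypothesis and the Nullstellensatz, $f$ divides $\tau^2-\tilde q(\sigma)$, where $\tilde q(\sigma):=q(2\pi iv+\sigma h)$ and $q$ is one of $q_1,\dots,q_l$. So the highest homogeneous part of $\tau^2-\tilde q(\sigma)$ vanishes at $(1,c)$. This forces $\tilde q(\sigma)=c^2\sigma^2+\alpha\sigma+\beta$ for some $\alpha,\beta\in\mC$. Up to a constant factor, we therefore have
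$$
f=\tau-c\sigma-\beta'\quad\text{with }\beta'\in\mC,\qquad\text{or}\qquad f=\tau^2-\tilde q(\sigma).
$$

Choose a nonzero function $\phi$ of Gevrey class $4/3$ supported in $[-\frac16,\frac16]$. Its transform $\Phi(\sigma):=\int\phi(y)e^{-\sigma y}dy$ satisfies
$$
|\Phi(\sigma)|=O\big(\exp(|\operatorname{Re}\sigma|/6-|\sigma|^{2/3})\big)\qquad(\sigma\in\mC).
$$
We claim that there is a smooth solution $z$ of $f(\partial_y,\partial_t)z=0$ on $\mR^2$ with $z(\cdot,0)=\phi$ and support in $\{|y|\leq\frac16+|ct|\}$. In the first case take $z:=e^{\beta't}\phi(y+ct)$. In the second case, let $z(\cdot,t)$ be the function whose transform is the entire function
$$
\Phi(\sigma)\cosh\big(t\sqrt{\tilde q(\sigma)}\big).
$$
Each square root of $\tilde q(\sigma)$ lies within $O(1+|\sigma|^{1/2})$ of $c\sigma$ or $-c\sigma$. The Paley--Wiener theorem then gives the smoothness of $z$ and the bound on its support.

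The sum $Z(y,t):=\sum_{s\in\mZ}z(y-\frac12-s,t)$ is locally finite. Put
$$
w(x,t):=e^{2\pi iv\cdot x}\,\big(U(\partial_y,\partial_t)Z\big)(h\cdot x,t).
$$
By the choice of $U$, we have $w\in\fB(M)$, and $w$ vanishes on \eqref{eq_window}. It is nonzero because $a(d/dy)\phi\neq0$.

\bigskip
\noindent{\bf (2) $\Rightarrow$ (1)}: This follows from Theorem~\ref{thm_general} with $b=0$.
\end{proof}

\begin{example}[Homogeneous evolution equations]
Let $p=\tau-q(\xi)$. Then $c\in S(v,h)$ exactly when \eqref{eq_affine} holds. Suppose that $q$ is homogeneous of degree at least $2$. If $q(h)\neq0$, then $S(h)$ is empty. If $q(h)=0$, then $0\in S(0,h)$. So each of (U1), (U2) and (U3) is equivalent to the absence of zeros of $q$ in $\Lambda\setminus\{0\}$.

For the diffusion and Schr\"odinger equations this holds on every lattice. For $\Lambda=\mZ^3$, a positive integer $l$ and $\kappa\in\mC\setminus\{0\}$, the behaviour of
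$$
\frac{\partial w}{\partial t}=\kappa\left(\frac{\partial^2}{\partial x_1^2}+\frac{\partial^2}{\partial x_2^2}-l\frac{\partial^2}{\partial x_3^2}\right)w
$$
has these properties if and only if $l$ is not a sum of two squares.
\hfill$\Diamond$
\end{example}

\begin{example}[The three properties are distinct]
For the wave equation, $S(h)=\{\pm\sqrt{h\cdot h}\}$, so (U2) holds and (U1) fails. Now let $\Lambda=\mZ^3$ and $p=\tau-q(\xi)$, where
$$
q=\xi_1+i\xi_1(\xi_2+\sqrt2\,\xi_3)-\xi_2^4-\xi_3^4.
$$
The set $S(h)$ is empty unless $h=(h_1,0,0)$, and in that case
$$
S(v,h)=\big\{h_1\big(1-2\pi(v_2+\sqrt2\,v_3)\big)\big\}.
$$
These speeds are dense in $\mR$, and none is zero because $\pi$ is transcendental. Hence (U3) holds and (U2) fails. The whole past of any open region determines the trajectory, but for a small region no finite part of the past does.
\hfill$\Diamond$
\end{example}

\begin{remark}
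Two questions are left open. For $M$ outside the class in Theorem~\ref{thm_class}, we have not characterized local autonomy of the unperturbed behaviour $\fB(M)$. Example~\ref{ex_bbm} shows that such a test must involve lower order terms. Also, the shifts in Step~2 of the proof of Proposition~\ref{prop_mode} use that trajectories exist for all time. We do not know whether autonomy and (S1) imply the same uniqueness for solutions defined only on a short time interval.
\end{remark}

\end{document}
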